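# AN EXACT LOCAL RATE OF CONVERGENCE FOR A DAMPED QUASI-NEWTON ALGORITHM WITH NONLINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Garcia Palomares and Mangasarian implemented their quasi-Newton algorithm with a damped rank-two update. We analyze a safeguarded form of this update, without its periodic reset and without any independence hypothesis on the steps. The algorithm is started near a regular solution with $d$ degrees of freedom, from a sufficiently large matrix. All subproblems are then strictly convex, even if the Hessian of the Lagrangian is indefinite, and convergence is Q-superlinear.

For a constant damping factor $t\in(0,1)$, on every run in which updating takes place, the logarithm of the $k$th error equals, within $O(k)$, an explicit function of the error in the reduced Hessian. It follows that the error is at most $(1-t)^{k^2/d+O(k)}$.

For analytic problems, with random starting data and a slightly randomized factor, the leading exponent $k^2/d$ is attained and the matrices converge to the Hessian on the tangent space. This holds with probability tending to one as the starting neighborhood shrinks, and with probability one if the active constraints are affine. A rule that lets the damping factor vary gives R-order at least $1+(\log d-\log\log d+O(1))/d$.

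## 1. INTRODUCTION

We consider the problem

1.1 $\qquad$ minimize $\{f(x)\mid g(x)\le 0\}$

where $f:R^n\to R$ and $g:R^n\to R^m$. Garcia Palomares and Mangasarian [5] solve 1.1 through quadratic programs built from an estimate of the Hessian of the Lagrangian. Their theorem assumes that the estimates are good. Their program computes the estimates by a damped rank-two formula from [4], in which an auxiliary matrix records the directions already explored. They report that, under conditions for which they refer to [4], these estimates converge to the Hessian.

Two questions remain. How fast does such a method converge when it chooses its own steps? Do those steps suffice to find the Hessian? We answer both for a version of that formula. We keep the hypotheses of [5] on the problem and the starting point. The initial matrix is required to be large, rather than close to the Hessian.

Earlier results on the first question are mostly one-sided bounds. For unconstrained problems, the explicit bounds for the classical BFGS, DFP and SR1 methods have the form $\exp(-ck\log k)$ [9, 17, 20]. Greedy and random methods attain bounds such as $(1-1/n)^{k^2/2}$, by multiplying the Hessian with vectors other than the steps [11, 16]. These bounds have explicit constants, whereas ours are asymptotic. For equations, Broyden's method has R-order at least $2^{1/(2n)}$ [6], and there are stabilized secant methods of order above one [12]. The sequential secant method has R-order at least the positive root of $\nu^n(\nu-1)=1$ if its steps stay uniformly independent [14]. For problem 1.1, superlinear convergence with positive definite matrices is obtained in [1, 8, 15] by assuming a definite Hessian, augmenting the Lagrangian, or assuming that the iterates converge.

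As to the second question, secant matrices need not converge to the Hessian [3]. The standard positive result [2] assumes uniformly independent steps, which cannot be checked in advance.

Our main result is a two-sided law that ties the error of the iterate to the error of the matrix. It shows that a run which fails to learn part of the reduced Hessian must converge unusually fast. A volume estimate then shows that few runs can converge so fast. For analytic problems, under the randomization described below, this yields both the exact rate and the convergence of the reduced matrices. No step is perturbed and no extra gradient is evaluated. We know of no earlier result of either kind for a secant method on nonlinear problems of arbitrary dimension that does not assume independence of the steps.

Vectors are columns, subscripts count iterations and superscripts denote components. We write $L(x,u)=f(x)+u^Tg(x)$, and $\nabla$ and $\nabla^2$ refer to $x$. Norms are Euclidean or spectral, and $\preceq$ is the semidefinite order. The relation $a\lesssim b$ means $a=O(b)$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

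## 2. ALGORITHM

The algorithm uses numbers $\tau_1,\tau_2,\ldots$ in $(0,1]$.

Step 1: Choose $x_0$ and symmetric positive definite $n\times n$ matrices $G_0$ and $C_0$. Set $k=0$.

Step 2: Find the solution $s_k$ and the multiplier $u_{k+1}$ of

$$Q_k:\qquad \underset{s}{\text{minimize}}\ \ \nabla f(x_k)^Ts+\tfrac12 s^TG_ks\qquad\text{subject to}\quad g(x_k)+\nabla g(x_k)^Ts\le 0 .$$

If $s_k=0$, stop. Otherwise set $x_{k+1}=x_k+s_k$ and $\sigma_k=s_k^TC_ks_k/\|s_k\|^2$.

Step 3: Call iteration $k$ *updating* if $k\ge1$ and

2.1 $\qquad |g^j(x_k)|\le\|s_k\|^{3/2}$ for all $j$ with $u_{k+1}^j>0$.

If the iteration is not updating, set $t_k=0$. If it is, set

2.2 $\qquad t_k=\min\left\{\tau_k,\ \dfrac{\sigma_k}{\sigma_k+\|s_k\|^{1/8}}\right\}.$

Step 4: With $c=C_ks_k/s_k^TC_ks_k$ and $w=\nabla L(x_{k+1},u_{k+1})-\nabla L(x_k,u_{k+1})-G_ks_k$, set

2.3 $\qquad G_{k+1}=G_k+t_k(wc^T+cw^T)-t_k^2(s_k^Tw)cc^T,\qquad C_{k+1}=C_k-t_kC_ks_kc^T.$

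Increase $k$ by one and return to step 2.

We consider four conditions on the $\tau_k$. In (b) and (c), $t\in(0,1)$ is fixed.

a. $\inf\tau_k>0$. (superlinear convergence)

b. $\tau_k=t+O(1/k)$. (exact law)

c. The $\tau_k$ are independent, and $\tau_k$ is uniform on $[t-t/(k+1),\,t]$. (convergence to the reduced Hessian)

d. $\tau_k=1$. (order above one)

Remark 1: Formulas 2.3 are those of [5, section 4]. We apply them in the $x$ variables only, never reset $C_k$, and add the safeguards of step 3. Auxiliary matrices or projections that remember past steps also appear in [7, 19].

Remark 2: Test 2.1 admits only steps that are nearly tangent to the active constraints. Nocedal and Overton [13] use a criterion of this kind. Near the solution, the test never fails after the first updating iteration. Under condition (b), the minimum in 2.2 eventually equals $\tau_k$. Both safeguards then cease to act.

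Remark 3: Each iteration needs one evaluation of $g$, $\nabla f$ and $\nabla g$, and one quadratic program.

## 3. CONVERGENCE AND RATE OF CONVERGENCE OF THE ALGORITHM

Let $(\bar x,\bar u)$ be a Kuhn-Tucker point of 1.1. Let $J=\{j\mid g^j(\bar x)=0\}$ and $A=\nabla^2L(\bar x,\bar u)$. Let the columns of $Y$ be an orthonormal basis of the tangent space $\{s\mid\nabla g^J(\bar x)^Ts=0\}$, of dimension $d$. Let those of $X$ be an orthonormal basis of its orthogonal complement. For an $n\times n$ matrix $M$ write $\hat M=Y^TMY$.

We call the point *regular* if the active gradients are linearly independent, $\bar u^J>0$, and $\hat A\succ0$. Put

$$e_k=\|x_k-\bar x\|,\qquad E_k=G_k-A,\qquad \lambda=-\log(1-t),$$

and let $\varepsilon_k^1\le\dots\le\varepsilon_k^d$ be the eigenvalues of $\hat E_k$.

### 3.1 Convergence and Rate of Convergence

**Theorem:** Let $(\bar x,\bar u)$ be regular with $d\ge1$, and let $f$ and $g$ have Lipschitz continuous second derivatives near $\bar x$. There is a $\mu_0>0$ such that, for every $\mu_1>\mu_0$ and all sufficiently small $\delta>0$, the following statements hold for starts in

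$$S_\delta=\{(x_0,G_0,C_0)\mid e_0\le\delta,\ \ \mu_0I\preceq G_0\preceq\mu_1I,\ \ \tfrac12I\preceq C_0\preceq I\}.$$

a. Under condition (a), the $G_k$ are uniformly positive definite and $E_k\succ0$. Either the algorithm stops at $\bar x$, or $e_{k+1}/e_k\to0$, $u_{k+1}-\bar u=O(e_k)$, and $G_k$ has a limit. If one iteration is updating, the algorithm does not stop and all later iterations are updating. If none is updating, then $e_{k+1}=O(e_k^{4/3})$.

b. Under condition (b), every run with an updating iteration satisfies

3.2 $\qquad\displaystyle \log\frac1{e_k}=\frac1{4\lambda}\sum_{i=1}^d(\log\varepsilon_k^i)^2+O(k).$

If $d'$ is the dimension of the null space of $\lim\hat E_k$, then $1\le d'\le d$ and

3.3 $\qquad e_k\le(1-t)^{k^2/d'+O(k\log k)}.$

If $\tau_k=t$ for all $k$, the remainder in 3.3 is $O(k)$.

c. Let $f$ and $g$ be real analytic near $\bar x$. Let condition (c) hold, and let the start be uniform on $S_\delta$ and independent of the $\tau_k$. Then, with probability tending to one as $\delta\to0$,

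3.4 $\qquad e_k=(1-t)^{k^2/d+O(k\log k)},\qquad \|(G_k-A)Y\|\le(1-t)^{k/d+O(\sqrt{k\log k})},$

and each of $e_{k+1}/e_k,\ \varepsilon_k^1,\dots,\varepsilon_k^d$ equals $(1-t)^{2k/d+O(\sqrt{k\log k})}$. If the active constraints are affine, or there are none, the probability equals one for all small $\delta$.

d. Under condition (d), there is a $c_0>0$ such that $e_k\le\exp(-c_0\nu^k)$ for large $k$, where $\nu>1$ solves $\nu^d(\nu-1)=1/16$. As $d\to\infty$, $\nu=1+(\log d-\log\log d+O(1))/d$.

The constants in parts b, c and d may depend on the run.

**Proof:** We begin with four lemmas, whose constants depend only on the problem and $\mu_1$. Since $\hat A\succ0$, there is a $\rho>0$ with $A+\rho XX^T\succ0$. Take $\mu_0=\|A\|+9\rho+1$. Define

$$W_k=C_k^{-1},\qquad Z_k=W_kE_kW_k,\qquad \omega_k=\frac{t_k}{(1-t_k)\sigma_k},\qquad p_k=Y^T(x_k-\bar x).$$

**3.5 Lemma:** Let $A_k=\int_0^1\nabla^2L(x_k+\theta s_k,u_{k+1})\,d\theta$. Then $(1-t_k)C_k\preceq C_{k+1}\preceq C_k$, $\ \omega_k\le\|s_k\|^{-1/8}$, and

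3.6 $\qquad\displaystyle W_{k+1}=W_k+\omega_k\frac{s_ks_k^T}{\|s_k\|^2},\qquad \frac{\det W_{k+1}}{\det W_k}=1+\omega_k\sigma_k=\frac1{1-t_k},$

3.7 $\qquad W_{k+1}(G_{k+1}-A_k)W_{k+1}=W_k(G_k-A_k)W_k.$

Proof: The inequalities follow from the Cauchy-Schwarz inequality and 2.2, and 3.6 from the Sherman-Morrison formula. Let $P=I-t_ks_kc^T$. Since $w=(A_k-G_k)s_k$, formulas 2.3 say that

3.8 $\qquad G_{k+1}-A_k=P^T(G_k-A_k)P,\qquad C_{k+1}=C_kP.$

The second equation gives $PW_{k+1}=W_k$, and 3.7 follows. ∎

In particular $C_k\preceq I\preceq W_k$ and $\sigma_k\le1$.

**3.9 Lemma:** Suppose that $G_k$ lies in a fixed compact set of positive definite matrices and that $e_k$ is small. Then $Q_k$ has a unique solution and multiplier, $u_{k+1}^j>0$ exactly for $j\in J$, and $\|s_k\|+\|u_{k+1}-\bar u\|=O(e_k)$. Moreover

3.10 $\qquad g^J(x_{k+1})=O(e_k^2),\qquad X^T(x_{k+1}-\bar x)=O(e_k^2),\qquad Y^TG_ks_k=-Y^TA(x_k-\bar x)+O(e_k^2),$

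3.11 $\qquad p_{k+1}=\hat G_k^{-1}Y^TE_k(x_k-\bar x)+O(e_k^2)=-\hat A^{-1}Y^TE_ks_k+O(e_k^2).$

Proof: The linear system

3.12 $\qquad \nabla f(x_k)+G_ks+\nabla g^J(x_k)u^J=0,\qquad g^J(x_k)+\nabla g^J(x_k)^Ts=0$

is uniformly nonsingular, and for $x_k=\bar x$ its solution is $(0,\bar u^J)$. Its solution is therefore within $O(e_k)$ of that point, and so satisfies the Kuhn-Tucker conditions of $Q_k$. Strict convexity and independence of the active gradients give uniqueness.

Taylor expansion of the second equation gives the first two relations of 3.10. Expanding the first equation and multiplying by $Y^T$ gives the third. The third relation can be rewritten in either of the forms

$$Y^TG_k(x_{k+1}-\bar x)=Y^TE_k(x_k-\bar x)+O(e_k^2),\qquad Y^TA(x_{k+1}-\bar x)=-Y^TE_ks_k+O(e_k^2).$$

These give 3.11. ∎

**3.13 Lemma:** If $\delta$ is small, the algorithm is well defined and there is a $q<1$ such that, throughout the run,

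3.14 $\qquad \|Z_k-Z_0\|\le1,\qquad \|X^TW_k\|\le3,$

3.15 $\qquad e_k\lesssim q^{k-j}e_j\ \ (j\le k),\qquad \|s_k\|\asymp e_k,\qquad \|W_{k+1}\|\lesssim e_k^{-1/8}.$

The $G_k$ are bounded, $E_k\succ0$, and $G_k\succeq A+\rho XX^T$. If $w_k^1\ge\dots\ge w_k^n$ are the eigenvalues of $W_k$, then

3.16 $\qquad \varepsilon_k^i\asymp(w_k^i)^{-2}\ \ (i\le d),\qquad w_k^i\asymp1\ \ (i>d).$

Finally, $\|C_kYv\|\asymp\|\hat C_kv\|$ for all $v$, and $\hat E_k=\hat C_kV_k\hat C_k$ with $V_k$ bounded and uniformly positive definite.

Proof: We have $(9\rho+1)I\preceq Z_0\preceq4(\mu_1+\|A\|)I$, and 3.14 holds for $k=0$. Suppose that it holds up to index $k$, and let $j\le k$. Then $Z_j\succeq9\rho I$, and $\|X^Tv\|=\|X^TW_jC_jv\|\le3\|C_jv\|$ for all $v$. Hence $G_j=A+C_jZ_jC_j$ is bounded, $E_j\succ0$, and $G_j\succeq A+\rho XX^T$. Lemma 3.9 therefore applies.

The matrix $\hat G_j^{-1}\hat E_j=I-\hat G_j^{-1}\hat A$ is self-adjoint for the inner product defined by $\hat A$. Its eigenvalues lie in $[0,q_0]$ for a fixed $q_0<1$. By 3.10 and 3.11, iteration $j$ contracts the norm

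$$(p^T\hat Ap)^{1/2}+K\|X^T(x-\bar x)\|,\qquad p=Y^T(x-\bar x),$$

by a fixed factor $q<1$, provided that $K$ is large and $\delta$ is small. This proves the first two relations of 3.15. The third follows from $\|W_{j+1}\|\le2+\sum_{l\le j}\|s_l\|^{-1/8}$ by summing a geometric series.

Since $A_j-A=O(e_j)$, identity 3.7 gives

$$Z_{j+1}-Z_j=W_{j+1}(A_j-A)W_{j+1}-W_j(A_j-A)W_j=O(e_j^{3/4}).$$

If iteration $j$ is updating, then 2.1 and 3.12 give

3.17 $\qquad X^Ts_j=O(e_j^{3/2}).$

Thus $X^T(W_{j+1}-W_j)=O(e_j^{3/8})$ for every $j\le k$. Both series of increments have sum $O(\delta^{3/8})$. So 3.14 holds at $k+1$ if $\delta$ is small, which completes the induction.

For the remaining assertions drop the index $k$. The identity $X^TWCY=0$ gives

$$CY=R\hat C,\qquad\text{where}\quad R=Y-X(X^TWX)^{-1}X^TWY.$$

Here $R^TR\succeq I$ and $\|R\|\le4$. This proves the last sentence of the lemma, with $V=R^TZR$. Also $\hat C^{-1}=Y^TWR=Y^TWY+O(1)$, and hence $W=Y\hat C^{-1}Y^T+O(1)$. All eigenvalues of $W$ and $\hat C^{-1}$ are at least one, and $\hat E$ lies between two positive multiples of $\hat C^2$. Weyl's inequalities now give 3.16. ∎

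The next lemma relates consecutive steps. It depends on the definiteness of both $\hat G_k$ and $\hat E_k$. Put

$$r_k=e_{k+1}/e_k,\qquad \beta_k=\|C_ks_k\|/\|s_k\|,$$

so that $\sigma_k\le\beta_k\le\sigma_k^{1/2}$.

**3.18 Lemma:** If $\delta$ is small and iteration $k$ is updating, then so is iteration $k+1$, and

3.19 $\qquad \varepsilon_k^1\lesssim r_k\lesssim\varepsilon_k^d,\qquad \beta_k^2\lesssim r_k\lesssim\beta_k,\qquad (1-t_k)\,r_k\lesssim\beta_k\sigma_{k+1}.$

Proof: Let $v=Y^Ts_k$ and $h=\hat E_kv$. By 3.17, $s_k=Yv+O(e_k^{3/2})$. Since $\beta_k\ge\sigma_k\gtrsim e_k^{-1/8\cdot(-1)}=e_k^{1/8}$, we get $\|v\|\asymp e_k$ and $\|\hat C_kv\|\asymp\beta_ke_k$. By 3.15 and 3.16, $\|h\|\gtrsim e_k^{5/4}$. By 3.11, $\hat Ap_{k+1}=-h+O(e_k^{3/2})$. Consequently

$$e_{k+1}\asymp\|h\|\gtrsim e_k^{5/4}.$$

It follows that $s_{k+1}\ne0$ and $g^J(x_{k+1})=O(e_k^2)=O(\|s_{k+1}\|^{8/5})$. So iteration $k+1$ is updating.

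The relation $e_{k+1}\asymp\|h\|$ gives the first part of 3.19. The second part follows from

$$\|h\|\lesssim\|\hat C_kv\|,\qquad \|\hat C_kv\|^2\lesssim v^Th\lesssim e_ke_{k+1}.$$

For the third part let $v'=Y^Ts_{k+1}$. By 3.10 and 3.17, $\hat G_{k+1}v'=h+O(e_k^{3/2})$. The remainder is small compared with $e_{k+1}$, so $e_{k+1}^2\lesssim h^Tv'$. By the Cauchy-Schwarz inequality,

$$e_{k+1}^4\lesssim(h^T\hat C_k^{-1}h)\,(v'^T\hat C_kv').$$

The first factor equals $h^TV_k\hat C_kv$, which is $O(e_{k+1}\beta_ke_k)$. For the second factor,

$$(1-t_k)\,v'^T\hat C_kv'\le v'^T\hat C_{k+1}v'=\sigma_{k+1}\|s_{k+1}\|^2+O(e_{k+1}^{5/2})\lesssim\sigma_{k+1}e_{k+1}^2.$$

Combining the two estimates finishes the proof. ∎

**Proof of part a.** The $C_k$ decrease and the increments of $Z_k$ are summable. Hence $G_k=A+C_kZ_kC_k$ converges.

If no iteration is updating, then 2.1 fails for every $k\ge1$. By 3.10, $e_k^{3/2}\lesssim e_{k-1}^2$.

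Otherwise all iterations from some $k_0$ on are updating. Since $\operatorname{tr}C_k-\operatorname{tr}C_{k+1}=t_k\beta_k^2/\sigma_k\ge t_k\sigma_k$ and $t_k\ge\tau_k\sigma_k/2$, we obtain

3.20 $\qquad\displaystyle \sum_{k\ge k_0}\tau_k\sigma_k^2\le2n.$

Thus $\sigma_k\to0$, and $r_k\lesssim\sigma_k^{1/2}\to0$. The other assertions of part a are contained in the lemmas.

For part b we use the potential $\Psi(W)=\operatorname{tr}(\log W)^2$.

**3.21 Lemma:** With $\lambda_k=-\log(1-t_k)$,

$$2\lambda_k\log\frac{\sigma_k}{\beta_k^2}\ \le\ \Psi(W_{k+1})-\Psi(W_k)\ \le\ 2\lambda_k\Big(\log\frac1{\sigma_k}+\lambda_k\Big).$$

Proof: Let $a=s_k/\|s_k\|$ and $W(\theta)=W_k+\theta aa^T$ for $0\le\theta\le\omega_k$. Then $W(\theta)^{-1}a=C_ka/(1+\theta\sigma_k)$. Hence

$$\sigma(\theta):=a^TW(\theta)^{-1}a=\frac{\sigma_k}{1+\theta\sigma_k},\qquad \beta(\theta):=\|W(\theta)^{-1}a\|=\frac{\beta_k}{1+\theta\sigma_k}.$$

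Let $w^i$ be the eigenvalues of $W(\theta)$, and let $a^i$ be the components of $a$ in an orthonormal eigenbasis. The numbers $\pi^i=(a^i)^2/(w^i\sigma(\theta))$ sum to one, and

$$\frac d{d\theta}\Psi(W(\theta))=2\sigma(\theta)\sum_i\pi^i\log w^i.$$

Now $\sum\pi^iw^i=1/\sigma(\theta)$ and $\sum\pi^i/w^i=\beta(\theta)^2/\sigma(\theta)$. Jensen's inequality, applied to each, gives

$$\log\frac{\sigma_k}{\beta_k^2}\le\log\frac{\sigma(\theta)}{\beta(\theta)^2}\le\sum_i\pi^i\log w^i\le\log\frac1{\sigma(\theta)}\le\log\frac1{\sigma_k}+\lambda_k.$$

Since $\int_0^{\omega_k}\sigma(\theta)\,d\theta=\lambda_k$, integration proves the lemma. ∎

**Proof of part b.** For large $k$, $t_k$ is bounded away from one. Lemma 3.5 therefore gives $\log(1/\sigma_k)\le\log\|W_k\|=O(k)$. Because the convergence is superlinear, $\|s_k\|^{1/8}/\sigma_k\to0$. Thus $t_k=\tau_k$ and $\lambda_k=\lambda+O(1/k)$ for large $k$.

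For these $k$, 3.19 gives $\beta_k^2\lesssim r_k\lesssim\beta_k\sigma_{k+1}$. Therefore

$$\sigma_k\le\beta_k\lesssim\sigma_{k+1},\qquad \sigma_k^2\lesssim r_k\lesssim\sigma_{k+1}^2.$$

Taking logarithms and summing, we find

$$0\le\sum_{j<k}\log\frac{\beta_j}{\sigma_j}=O(k),\qquad \log\frac1{e_k}=2\sum_{j<k}\log\frac1{\sigma_j}+O(k).$$

By the first relation, the two bounds of lemma 3.21 have sums that differ by $O(k)$. Also $(\lambda_j-\lambda)\log(1/\sigma_j)=O(1)$. Hence

$$\Psi(W_k)=2\lambda\sum_{j<k}\log\frac1{\sigma_j}+O(k)=\lambda\log\frac1{e_k}+O(k).$$

By 3.16, $\Psi(W_k)=\frac14\sum_i(\log\varepsilon_k^i)^2+O(k)$. This proves 3.2.

From 3.6 and 3.16 we also have

3.22 $\qquad\displaystyle \sum_{i=1}^d\log\frac1{\varepsilon_k^i}=2\log\det W_k+O(1)=2\lambda k+O(\log k),$

with remainder $O(1)$ if $\tau_k$ is constant. So $d'\ge1$. The other $d-d'$ eigenvalues have positive limits. The Cauchy-Schwarz inequality, applied to the $d'$ unbounded terms of 3.22, turns 3.2 into 3.3.

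**Proof of part c.** The task is to bound $e_k$ from below. We do so by measuring how fast the iteration can contract volume.

Consider a run in which every iteration $k\ge1$ is updating. By 3.20, $\sum r_k^4=O(1)$. The inequality of the arithmetic and geometric means then gives $e_k\le(Kk^{-1/4})^k\delta$ for $k\ge1$, with $K$ independent of the run. Let $\Theta_k$ stand for any bound of the form $K^{k+1}$, with $K$ independent of the run, of $k$ and of $\delta$. For every $\xi>0$,

3.23 $\qquad\displaystyle \sum_k\Theta_ke_k^\xi=O(\delta^\xi).$

We have $1/\sigma_k\le\|W_k\|\le2(1-t)^{-k}$. So for small $\delta$, 3.23 shows that $t_k=\tau_k$ for all $k\ge1$. By 3.19, $1/r_k\le\Theta_k$ for $k\ge1$.

Fix $\kappa>0$. By 3.11, $\|Y^TE_0(x_0-\bar x)\|\lesssim e_1+e_0^2$, and $\|Y^TE_0\|\ge1$. The event $e_1<\kappa e_0$ therefore has probability $O(\kappa+\delta)$. Outside this event $g^J(x_1)=O(e_1^2/\kappa^2)$. So for small $\delta$, every iteration $k\ge1$ is updating. We discard the event and let constants depend on $\kappa$. Then $1/r_k\le\Theta_k$ for $k=0$ as well.

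Put $\zeta_k=(p_k,G_k,C_k)$, a point of a space of dimension $N=d+n(n+1)$. Fix $X^Tx_0$ and the $\tau_j$. Let $\Phi_k$ be the map $\zeta_0\mapsto\zeta_k$ defined by 3.12 and 2.3, with $t_0=0$ and $t_j=\tau_j$ for $j\ge1$. It is analytic near each start under consideration.

**3.24 Lemma:** There is a constant $M_0$ such that, outside a further event of probability $O(\delta^{1/(8N)})$,

$$|\det D\Phi_k|\ge\exp(-\lambda k^2-M_0k\log k)\quad\text{for all large }k.$$

If $g^J$ is affine, both discarded events can be replaced by null events.

Proof: Let a dot denote the derivative along an arbitrary variation of $\zeta_0$. Put $\gamma_k=g^J(x_k)$, and introduce the norms

$$|\dot\zeta|_k=\|\dot p\|+e_k(\|\dot G\|+\|\dot C\|).$$

The induction hypothesis is

3.25 $\qquad D\Phi_k$ is invertible, and $\|\dot\gamma_k\|\le e_k^{1/2}|\dot\zeta_k|_k$ for every variation.

It holds for $k=0$, since $\dot\gamma_0=\nabla g^J(x_0)^TY\dot p_0=O(e_0)\|\dot p_0\|$.

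Assume 3.25. Then

$$\dot x_k=Y\dot p_k+O(e_k^{1/2})|\dot\zeta_k|_k.$$

If iteration $k$ is carried out with damping factor $\tau\in[0,1]$, then $\dot\zeta_{k+1}=D_k(\tau)\dot\zeta_k$ for a matrix $D_k(\tau)$. By 2.3, $D_k$ is a polynomial in $\tau$ of degree at most two. Its coefficients are determined by the start and by $\tau_1,\dots,\tau_{k-1}$. We need three estimates.

First, $s_k$ and $u_{k+1}-\bar u$ are analytic functions of $(x_k,G_k)$ that vanish at $x_k=\bar x$. So $\|\dot s_k\|+\|\dot u_{k+1}\|\lesssim|\dot\zeta_k|_k$. The matrix $P$ in 3.8 depends only on $\tau$, $C_k$ and $s_k/\|s_k\|$, and its only denominator is $\sigma_k$. Hence the operator norm of $D_k(\tau)$ for $|\cdot|_k$ is at most $\Theta_k$.

Second, 3.12 gives $\gamma_{k+1}=g^J(x_k+s_k)-g^J(x_k)-\nabla g^J(x_k)^Ts_k$. Differentiating, we get $\|\dot\gamma_{k+1}\|\lesssim e_k|\dot\zeta_k|_k$.

Third, $D_k(0)$ is block triangular, because it leaves $\dot G$ and $\dot C$ unchanged. By 3.11, the derivative of $p_{k+1}$ with respect to $x_k$ equals $\hat G_k^{-1}Y^TE_k$ at $\bar x$, and differs from this by $O(e_k)$ at $x_k$. The remaining diagonal block is therefore $\hat G_k^{-1}\hat E_k+O(e_k^{1/2})$. Since $\varepsilon_k^1\gtrsim e_k^{1/4}$,

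3.26 $\qquad |\det D_k(0)|\asymp\det\hat E_k\ge1/\Theta_k.$

Suppose now that

3.27 $\qquad |\det D_k(t_k)|\ge e_k^{1/4}|\det D_k(0)|.$

This is automatic for $k=0$. By Cramer's rule, $D_k(t_k)^{-1}$ has norm at most $\Theta_ke_k^{-1/4}$. Using $1/r_k\le\Theta_k$, we obtain

$$\|\dot\gamma_{k+1}\|\le\Theta_ke_k^{3/4}|\dot\zeta_{k+1}|_k\le\Theta_ke_{k+1}^{3/4}|\dot\zeta_{k+1}|_{k+1}.$$

By 3.23, this gives 3.25 at $k+1$ when $\delta$ is small.

It remains to estimate the probability of 3.27. Let $\varphi$ be a polynomial of degree at most $2N$ with $\varphi(0)\ne0$, and let $0<\eta\le1/2$. If $\tau\in[0,1]$ and $|\varphi(\tau)|<\eta^{2N}|\varphi(0)|$, then $|1-\tau/z|<\eta$ for some root $z$. This forces $|z|<2$ and $|\tau-z|<2\eta$. Such $\tau$ therefore form a set of length at most $8N\eta$. Taking $\varphi=\det D_k$, we see that, conditionally on the past,

3.28 $\qquad \operatorname{Prob}\{|\det D_k(\tau_k)|<\eta^{2N}|\det D_k(0)|\}\le8N\eta(k+1)/t.$

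With $\eta=e_k^{1/(8N)}$ and $e_k\lesssim q^k\delta$, the probability that 3.27 ever fails is $O(\delta^{1/(8N)})$.

Outside that event, use 3.28 with $\eta=k^{-3}$. By the Borel-Cantelli lemma, almost surely $|\det D_k(\tau_k)|\ge k^{-6N}|\det D_k(0)|$ for all large $k$. Since $\det D\Phi_k=\prod_{j<k}\det D_j(t_j)$, the required bound follows from 3.26 and 3.22.

If $g^J$ is affine, then $\dot\gamma_k=0$ for all $k$, and $\gamma_k=0$ for $k\ge1$. Since $D\Phi_1$ is invertible, $x_1\ne\bar x$ almost surely. Every iteration $k\ge1$ is then updating. The induction now requires only $\det D_k(\tau_k)\ne0$, which holds almost surely. ∎

The next lemma limits the folding of $\Phi_k$ by approximating the data with polynomials, a device familiar from Yomdin's work on volume growth [21].

**3.29 Lemma:** Fix $X^Tx_0$ and the $\tau_j$. Let $\Omega_k$ be the set of those $\zeta_0$ for which the start lies in $S_\delta$, every iteration after the initial one is updating, and

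$$\min_{j<k}e_j\ge\exp(-k^3),\qquad |\det D\Phi_k|\ge\exp(-\lambda k^2-Mk\log k),\qquad e_k^d\le\exp(-\lambda k^2-2Mk\log k).$$

There is a constant $M_1$, independent of $M$, such that the volume of $\Omega_k$ is at most $\exp((M_1-M)k\log k)$ for large $k$, uniformly in the fixed data.

Proof: Replace $f$ and $g^J$ by their Taylor polynomials of degree $k^5$ at $\bar x$. On a small fixed ball containing all the iterates in its interior, this changes the functions and their first three derivatives by $O(2^{-k^5})$. Let $\tilde\Phi_k$ be the map obtained from the modified data.

One iteration is a rational expression in $x$, $G$, $C$ and in values of $g^J$, $\nabla f$ and $\nabla g^J$. Its denominators are the determinant of 3.12, which is bounded away from zero, and $s_j^TC_js_j$, which is at least $\exp(-O(k^3))$ on $\Omega_k$. So, within distance $\exp(-O(k^3))$ of each of the first $k$ states, the iteration and its first two derivatives are bounded by $\exp(O(k^3))$. By induction over the $k$ iterations, the maps $\tilde\Phi_k$ and $\Phi_k$, and likewise their Jacobian determinants, differ on $\Omega_k$ by at most $\exp(O(k^4))\,2^{-k^5}$.

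For large $k$ it follows that $|\det D\tilde\Phi_k|\ge\frac12\exp(-\lambda k^2-Mk\log k)$ on $\Omega_k$. Since $\|p_k\|\le e_k$ and $G_k$ and $C_k$ are bounded, the image $\tilde\Phi_k(\Omega_k)$ has volume $O(\exp(-\lambda k^2-2Mk\log k))$.

Each modified iteration is a rational map of degree $k^{O(1)}$. So $\tilde\Phi_k$ has degree $\exp(O(k\log k))$. By Bézout's theorem, a point has at most $\exp(O(k\log k))$ preimages at which the Jacobian is nonsingular. The change of variables formula, counted with multiplicity, now gives the bound. ∎

Choose $M>\max\{M_0,M_1\}$. By Fubini's theorem and the Borel-Cantelli lemma, almost surely $\zeta_0$ lies in only finitely many $\Omega_k$. Outside the discarded events, the first two inequalities defining $\Omega_k$ hold for all large $k$, by 3.2 and lemma 3.24. The third must therefore fail for all large $k$. That is,

$$\log(1/e_k)\le\lambda k^2/d+O(k\log k).$$

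Together with 3.3, this proves the first relation of 3.4. Inserting it in 3.2 and using 3.22, we get

$$\sum_{i=1}^d\Big(\log\frac1{\varepsilon_k^i}-\frac{2\lambda k}d\Big)^2=O(k\log k).$$

This is the assertion about the eigenvalues. The assertion about $e_{k+1}/e_k$ follows from 3.19. The second relation of 3.4 follows from

$$\|E_kY\|\lesssim\|C_kY\|\lesssim\|\hat C_k\|\lesssim(\varepsilon_k^d)^{1/2}.$$

Letting first $\delta$ and then $\kappa$ tend to zero completes the proof of part c.

**Proof of part d.** Since $\nu<4/3$, we may assume by part a that all iterations from some $k_0$ on are updating. For these, $\omega_k=\|s_k\|^{-1/8}$. We use the determinant argument known from recursive least squares [10].

The matrices $W_{k+1}$ and $W_{k+2-i}$ differ by a matrix of rank at most $i-1$. So for $i\le d$ and $k\ge k_0+d$,

$$w_{k+1}^i\le\|W_{k+2-i}\|\lesssim\omega_{k+1-i}.$$

The other eigenvalues of $W_{k+1}$ are bounded. By 3.6,

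$$\prod_{j=k_0}^k\omega_j\sigma_j\le\det W_{k+1}\lesssim\prod_{j=k-d+1}^k\omega_j.$$

Let $a_k=\log(1/e_k)$. Since $r_j\lesssim\sigma_j^{1/2}$, there is a $K$ such that

$$a_{k+1}\ge\frac1{16}\sum_{j=k_0}^{k-d}a_j-Kk.$$

Put $b_j=a_j-16(K+1)$, and choose $k_1\ge k_0$ so that $b_j\ge1$ for $j\ge k_1$. Then there is a $k_2\ge k_1+d$ such that

$$b_{k+1}\ge1+\frac1{16}\sum_{j=k_1}^{k-d}b_j\qquad(k\ge k_2).$$

Take $c_0=\nu^{-k_2}$, so that $b_j\ge c_0\nu^j$ for $k_1\le j\le k_2$. If this inequality holds up to some $k\ge k_2$, then $\nu^d(\nu-1)=1/16$ gives

$$b_{k+1}\ge1+c_0(\nu^{k+1}-\nu^{k_1+d})\ge c_0\nu^{k+1}.$$

Hence $a_k\ge c_0\nu^k$ for all $k\ge k_1$.

Finally, write $\nu=1+y/d$. The equation for $\nu$ becomes $y+\log y+O(y^2/d)=\log(d/16)$, which gives the stated expansion. Theorem 3.1 is proved. ∎

## 4. COMPUTATIONAL IMPLEMENTATION

By 3.12, the vector $w$ of step 4 is simply $\nabla L(x_{k+1},u_{k+1})$. The update costs $O(n^2)$ operations.

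Since $C_k$ approaches a singular matrix, it is natural to store a factor $B_k$ with $C_k=B_kB_k^T$. With $a=B_k^Ts_k/\|B_k^Ts_k\|$, the second formula of 2.3 becomes

$$B_{k+1}=B_k\big(I-(1-\sqrt{1-t_k}\,)aa^T\big).$$

This is a space dilation in the sense of Shor [18].

For parts a, b and d one may start from $C_0=I$ and $G_0=\mu I$, for any sufficiently large $\mu$. The admissible radius $\delta$ depends on $\mu$. The leading exponent in 3.3 and the order $\nu$ do not depend on $\mu$ or on the conditioning of the problem. They involve the number of degrees of freedom and not the number of variables. The expansion of $\nu$ agrees, up to its $O(1/d)$ term, with that of the order which the sequential secant method in $d$ variables is guaranteed under uniform independence.

Some restriction on the start is necessary in part c. Take an unconstrained diagonal quadratic, diagonal $G_0$ and $C_0$, and $x_0-\bar x$ in a proper coordinate subspace. Then all steps stay in that subspace, and the other diagonal entries of $G_k$ never change. The restriction to the tangent space is also necessary, since $G_k\succeq A+\rho XX^T$.

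We have not proved part c for exactly constant $\tau_k$, for the fixed choice $C_0=I$, or with probability one for curved active constraints. The theorem is local, and it does not cover the periodic reset used in [5]. No numerical experiments are reported here.

## REFERENCES

1. R. H. Byrd, R. A. Tapia and Y. Zhang, "An SQP augmented Lagrangian BFGS algorithm for constrained optimization", SIAM J. Optimization 2, 1992, 210-241.

2. A. R. Conn, N. I. M. Gould and Ph. L. Toint, "Convergence of quasi-Newton matrices generated by the symmetric rank one update", Mathematical Programming 50, 1991, 177-195.

3. J. E. Dennis and J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods", Mathematics of Computation 28, 1974, 549-560.

4. U. M. Garcia Palomares, "Superlinearly convergent quasi-Newton methods for nonlinear programming", Ph.D. dissertation, University of Wisconsin, Madison, 1973 (cited as described in [5]).

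5. U. M. Garcia Palomares and O. L. Mangasarian, "Superlinearly convergent quasi-Newton algorithms for nonlinearly constrained optimization problems", Computer Sciences Technical Report 195, University of Wisconsin, Madison, 1974.

6. D. M. Gay, "Some convergence properties of Broyden's method", SIAM J. Numerical Analysis 16, 1979, 623-630.

7. D. M. Gay and R. B. Schnabel, "Solving systems of nonlinear equations by Broyden's method with projected updates", in: Nonlinear Programming 3, Academic Press, New York, 1978.

8. S.-P. Han, "Superlinearly convergent variable metric algorithms for general nonlinear programming problems", Mathematical Programming 11, 1976, 263-282.

9. Q. Jin and A. Mokhtari, "Non-asymptotic superlinear convergence of standard quasi-Newton methods", Mathematical Programming 200, 2023.

10. T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems", Annals of Statistics 10, 1982, 154-166.

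11. D. Lin, H. Ye and Z. Zhang, "Explicit convergence rates of greedy and random quasi-Newton methods", J. Machine Learning Research 23, 2022.

12. J. M. Martínez, "Three new algorithms based on the sequential secant method", BIT 19, 1979, 236-243.

13. J. Nocedal and M. L. Overton, "Projected Hessian updating algorithms for nonlinearly constrained optimization", SIAM J. Numerical Analysis 22, 1985, 821-850.

14. J. M. Ortega and W. C. Rheinboldt, "Iterative solution of nonlinear equations in several variables", Academic Press, New York, 1970.

15. M. J. D. Powell, "The convergence of variable metric methods for nonlinearly constrained optimization calculations", in: Nonlinear Programming 3, Academic Press, New York, 1978.

16. A. Rodomanov and Yu. Nesterov, "Greedy quasi-Newton methods with explicit superlinear convergence", SIAM J. Optimization 31, 2021; arXiv:2002.00657.

17. A. Rodomanov and Yu. Nesterov, "Rates of superlinear convergence for classical quasi-Newton methods", Mathematical Programming 194, 2022.

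18. N. Z. Shor, "Minimization methods for non-differentiable functions", Springer, Berlin, 1985.

19. S. W. Thomas, "Sequential estimation techniques for quasi-Newton algorithms", Ph.D. dissertation, Cornell University, Ithaca, 1975.

20. H. Ye, D. Lin, Z. Zhang and X. Chang, "Explicit superlinear convergence rates of the SR1 algorithm", arXiv:2105.07162, 2021.

21. Y. Yomdin, "Volume growth and entropy", Israel J. Mathematics 57, 1987, 285-300.
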